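# On the constraint tightening needed for polynomial-time predictive control of symmetrically constrained linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive controllers often tighten their constraints in exchange for a cheaper optimization. We determine how much tightening is needed if feasibility, stability and infinite horizon performance are to be certified in time polynomial in the length of the problem data, however slow the plant is. The setting is a controllable, disturbance-free linear system with $n$ states, rational data, a positive definite quadratic cost, and bounded polytopic constraints that are symmetric about the origin.

First, we give a centralized dual algorithm that runs in polynomial time. It either finds that the problem with constraint sets shrunk by the factor $20\sqrt n$ is infeasible, or returns a trajectory that satisfies the original constraints at all times, reaches the origin, and costs at most $1+\epsilon$ times the optimum of the shrunk problem. The running time is polynomial in $\log(1/\epsilon)$, and no control horizon has to be supplied or verified.

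Second, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the factor cannot be replaced by $n^{1/2-\gamma}$ for any $\gamma>0$. This holds even for stable tree networks with box constraints.

**Index terms.** Model predictive control, constraint tightening, feasibility, performance guarantee, computational complexity

## I. Introduction

Methods for linear-quadratic control under constraints fall into two groups. In the first, one optimizes over every sample of a horizon that is long enough to represent the infinite future. This is done exactly in [2] and by a dual gradient method in [3]. In [4], long horizons are shown to give recursive feasibility without terminal constraints. Giselsson and Rantzer [1] verify the horizon by a mixed integer program and tighten the constraints so that the dual iterations can be stopped early. Tightening is used for a similar purpose in [5]. The work in these methods grows at least linearly with the horizon, which can be exponential in the length of the data. For instance, the plant $x_{t+1}=x_t+2^{-b}u_t$ with $|u_t|\le1$ is described by $O(b)$ bits and needs $2^b$ steps to move from 1 to 0.

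In the second group, the horizon is compressed or removed. Geometrically coarsened time grids are studied in [8], but without a bound on how much of the feasible region is lost. Invariant ellipsoids [6], [7] avoid the horizon altogether. They optimize only an upper bound on the cost, and a continuous-time example due to Feron (see [7]) shows that they can overestimate a peak by a factor of order $n$. On the negative side, stability of a given predictive controller is undecidable [9], and verifying control invariance of a polytope is coNP-complete [10]. These two results concern exact questions and do not say what tightening can buy.

The stopping condition in [1] uses tightening to make the computation finite. Here we ask how much tightening makes the entire computation polynomial, including the choice of horizon. For controllable systems with bounded symmetric polytopic constraints, and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the exponent of $n$ in the answer is exactly $1/2$.

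- A factor $20\sqrt n$ suffices for feasibility, stability, and performance arbitrarily close to that of the tightened problem (Theorems 1 and 2). This part is unconditional.
- With a factor $n^{1/2-\gamma}$, neither feasibility nor any fixed performance level can be certified in polynomial time (Theorem 3).

To our knowledge, both statements are new. They concern total computation. Unlike the algorithm in [1], ours is centralized, and its constants are far too large for direct use.

Several ingredients are borrowed. Lemma 2 adapts the Nikolskii-type inequalities for shift invariant spaces in [11], [12]. The multiplier update follows [13], averaging over shifted grids goes back to [14], and Lemma 5 is a variant of Riccati doubling [15]. The lower bound combines Håstad's theorem [16] with gap amplification by products and sampling as in [17]. Like [18], it encodes truth assignments as time instants. The main new step is Lemma 4, which bounds the transient caused by a jump in the multipliers. It allows a logarithmic number of averaged constraints to enforce the pointwise ones, with a loss that does not depend on the horizon.

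Section II states the problem. Section III presents the algorithm and its guarantees, Section IV proves the lower bound, and Section V concludes. The longer proofs are in the Appendix.

## II. Problem setup and preliminaries

The plant is
$$x_{t+1}=Ax_t+Bu_t,\qquad x_0=\bar x, \tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $(A,B)$ controllable. We write $y_t=(x_t,u_t)$ and call a sequence that obeys the dynamics a trajectory. The constraint set is the bounded symmetric polytope
$$\mathcal Y=\{y\mid \|Cy\|_\infty\le1\},$$
where $C$ has $p$ rows. A trajectory is *admissible* if $y_t\in\mathcal Y$ for all $t\geq 0$. The set of initial states of admissible trajectories is $\mathbb X_\infty$. For positive definite $Q$ and $R$, let
$$\ell(y)=y^THy=\tfrac12(x^TQx+u^TRu),\qquad \ell^*(x)=\tfrac12x^TQx,\qquad J(y)=\sum_{t\ge0}\ell(y_t).$$
The problem with tightening factor $\rho\ge1$ is
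$$V^\rho(\bar x)=\inf\{J(y)\mid y\text{ satisfies (1)},\ y_t\in\rho^{-1}\mathcal Y\text{ for all }t\}. \tag{2}$$
It is feasible exactly when $\bar x\in\rho^{-1}\mathbb X_\infty$, and we set $V^\rho(\bar x)=\infty$ otherwise. In the notation of [1], $\rho=1/(1-\delta)$.

### A. Notation

Time intervals $[a,b)$ consist of integers. The norm $\|\cdot\|$ is Euclidean, and $\|w\|_S^2=\sum_{t\in S}\|w_t\|^2$. The $j$th entry of $w_t$ is $w_{t,j}$. The *end states* of a trajectory on $[a,b)$ are $x_a$ and $x_b=Ax_{b-1}+Bu_{b-1}$.

### B. Definitions and assumptions

The data $A,B,C,Q,R,\bar x$ and the tolerance $\epsilon>0$ are rational. "Polynomial" refers to their total binary length, and time is counted in bit operations. A useful trajectory may be too long to list, so we specify what an algorithm must deliver.

**Definition 1.** A *plan* from $\bar x$ consists of an admissible trajectory $y$ from $\bar x$ and numbers $P_t\ge0$ with
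$$P_t\ge P_{t+1}+\ell(y_t)\quad\text{for all }t\ge0. \tag{3}$$
It must be represented so that $y_t$ and $P_t$ can be evaluated exactly in polynomial time, with $t$ given in binary.

Summing (3) gives $J(y)\le P_0$.

Except in Section IV, we fix
$$\rho=20\sqrt n,\qquad w=\rho Cy .$$
The tightened constraints then read $\|w_t\|_\infty\le1$, and the original ones read $\|w_t\|_\infty\le20\sqrt n$. Only the integer $\rho^2$ enters the computations.

Let $\Gamma\ge1$ be an integer with the following two properties. First, for all $y=(x,u)$,
$$\|w\|^2\le\Gamma\ell(y),\qquad \ell(y)\le\Gamma\|w\|_\infty^2,\qquad \ell^*(Ax+Bu)\le\Gamma\ell(y). \tag{4}$$
Second, if constraints are ignored, any $x$ can be steered to any $x'$ in $n$ steps at a cost of at most
$$\Gamma\big(\ell^*(x)+\ell^*(x')\big). \tag{5}$$

Such a $\Gamma$ is computable in polynomial time. Indeed, $(A,B)$ is controllable, $C$ has full column rank, and $\|w\|_\infty^2\ge\|w\|^2/p$. Each requirement therefore follows from an inequality $F\preceq\Gamma G$, where the rational matrices $F\succeq0$ and $G\succ0$ are obtained by linear algebra. It suffices to take $\Gamma\ge\operatorname{tr}(G^{-1}F)$ for each pair.

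## III. Dual algorithm with averaged constraints

### A. Main ideas

We replace each constraint by bounds on its mean square over time windows of geometrically growing length. This is a relaxation, so it does not increase the optimal cost. Dualizing it gives an unconstrained problem with piecewise constant weights. The difficulty is that a small mean square does not exclude a tall spike. We show that solutions of the dualized problem can have spikes only near the window boundaries, and that these spikes have polynomially bounded height. Averaging over many placements of the windows then removes them.

**Definition 2.** Let $\Lambda_t\succeq0$ be $p\times p$ matrices, called *prices*. A trajectory is *$\Lambda$-optimal* on an interval $S$ if it minimizes the *energy*
$$E(y)=\sum_{t\in S}\big(\ell(y_t)+w_t^T\Lambda_tw_t\big)$$
among all trajectories on $S$ with the same end states.

The minimizer is unique and depends linearly on the end states. Hence the $\Lambda$-optimal trajectories on $S$ form a linear space of dimension at most $2n$. They are also $\Lambda$-optimal on every subinterval.

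**Lemma 1.** Let $F_1,\dots,F_r,G$ be positive semidefinite quadratic forms on a space of dimension at most $2n$, with $\sum_kF_k\le G$. Then $F_k\le(2n/r)G$ for some $k$.

*Proof.* All the forms vanish on the kernel of $G$. Pass to the quotient and choose a basis in which $G$ is the identity. The traces of the $F_k$ sum to at most $2n$, so one of them is at most $2n/r$. The trace bounds the largest eigenvalue. □

**Lemma 2.** Suppose that $y$ is $\Lambda$-optimal on $[a,b)$ and that $\Lambda_t$ is constant there. Let $t\in[a,b)$ and $h=\min(t-a+1,\,b-t)$. Then, for every $j$,
$$w_{t,j}^2\le\frac{2n}{h}\sum_{|\tau-t|<h}w_{\tau,j}^2 .$$

*Proof.* Consider the optimal trajectories on $[0,h)$ for the same constant price. Apply Lemma 1 to the $h$ forms $w_{k,j}^2$ and their sum. This gives one position $k$ at which all these trajectories satisfy $w_{k,j}^2\le(2n/h)\sum_{\tau=0}^{h-1}w_{\tau,j}^2$. By time invariance, the restriction of $y$ to $[t-k,t-k+h)\subseteq[a,b)$ is a translate of one of them. □

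Lemma 2 is weak near a time at which the price changes. To treat such times, we first compare solutions for different prices.

**Lemma 3.** Suppose that $y$ is $\Lambda$-optimal and $y'$ is $\Lambda'$-optimal on $S$, with the same end states.

(a) Let $c>0$ and $cI\preceq\Lambda_t,\Lambda'_t\preceq\kappa cI$ on $S$. If the prices agree outside $S_0\subseteq S$, then $\|w'\|_{S_0}\le\kappa\|w\|_{S_0}$.

(b) If $\Lambda=\frac45\Lambda'$, then $|w'|\ge\frac45|w|$, where $|w|^2=\sum_{t\in S}w_t^T\Lambda'_tw_t$.

*Proof.* The difference $e=y-y'$ has zero end states. Put $v=w-w'$. Subtracting the two first order optimality conditions in the direction $e$ gives
$$\sum_{t\in S}\big(e_t^THe_t+v_t^T\Lambda'_tv_t\big)=\sum_{t\in S}w_t^T(\Lambda'_t-\Lambda_t)v_t .$$
By the Cauchy–Schwarz inequality, $\|v\|_S\le(\kappa-1)\|w\|_{S_0}$ in case (a), and $|v|\le\frac15|w|$ in case (b). The triangle inequality gives both claims. □

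The next lemma is proved in Appendix A. Its constant depends on the plant only through $n$.

**Lemma 4.** Suppose that $y$ is $\Lambda$-optimal on $[b-D,b+D)$, where $\Lambda_t=\Lambda^-$ for $t<b$ and $\Lambda_t=\Lambda^+$ for $t\ge b$. Suppose that $cI\preceq\Lambda^\pm\preceq\kappa cI$ with $c>0$, and that
$$\Lambda^+-\Lambda^-\succeq cI\quad\text{or}\quad\Lambda^--\Lambda^+\succeq cI. \tag{6}$$
Then, for every integer $h$ with $1\le h\le D/2$,
$$\|w\|^2_{[b-h,b+h)}\le 8n\kappa^5\,\frac hD\,\|w\|^2_{[b-D,b+D)} .$$

Condition (6) asks all prices to jump in the same direction. We enforce it by letting the windows overlap, so that at each boundary either one window opens or one window closes.

### B. The algorithm

For $\bar x=0$ we return the zero plan, so let $\bar x\ne0$. Set
$$\bar\epsilon=\min\{1,\epsilon\ell^*(\bar x)\},\qquad \bar V=21n\Gamma^3,\qquad \eta=10^{-4}\bar\epsilon/\Gamma .$$
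Let $L$ be the smallest integer such that
$$N:=2^{2L-1}\ge16\,\Gamma^5\bar V^2\big(\ell^*(\bar x)+1/\bar\epsilon\big), \tag{7}$$
and put
$$d=p(L+1),\qquad \kappa=50d,\qquad K=64np\kappa^3,\qquad \bar k=2000d^2 .$$
The number $N$ may be exponential, but $L,d,\kappa,K$ and $\bar k$ are polynomially bounded.

For a shift $\theta\in(1,2]$, define the *blocks*
$$I_l=\{t\ge0\mid 2^{l-1}\theta\le t+1<2^l\theta\},\qquad l=0,\dots,2L+1 .$$
They satisfy $2^{l-1}\le|I_l|\le2^l$ and partition an interval $[0,N_\theta)$ with $N_\theta\ge4N$. With $I_{-1}=\emptyset$, define the *windows* and the $d$ averaged constraint functions
$$W_i=I_{2i-1}\cup I_{2i}\cup I_{2i+1},\qquad a_{ij}(y)=4^{-(i+1)}\sum_{t\in W_i}w_{t,j}^2,$$
for $0\le i\le L$ and $1\le j\le p$. Each $\sqrt{a_{ij}}$ is a seminorm. Since $|W_i|\le4^{i+1}$,
$$\sqrt{a_{ij}(y)}\le\sup_t\|w_t\|_\infty . \tag{8}$$

We write the multipliers as $s\mu$, where $s>0$ and $\mu\in\mathbb R^d$ is a probability vector. The dualized problem is
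$$\min\{J(y)+s\mu^Ta(y)\mid y\text{ satisfies (1)},\ y_t=0\text{ for }t\ge N_\theta\}. \tag{9}$$
Its objective is the energy $E$ for the prices
$$\Lambda_t=s\sum_{i:\,t\in W_i}4^{-(i+1)}\operatorname{diag}(\mu_{i1},\dots,\mu_{ip})\preceq sI. \tag{10}$$
We denote its solution by $y^*$. An *$\eta$-solution* is a trajectory $\hat y$ that satisfies the constraints of (9) exactly and has $E(\hat y)\le E(y^*)+\eta$.

---

**Algorithm 1.**

**Input:** $\bar x$, $\epsilon$.

**For** each $\theta\in\{1+\frac1K,1+\frac2K,\dots,2\}$, set all $\omega_{ij}=1$ and repeat the following steps $\bar k$ times.

1. Set $\mu_{ij}=0.9\,\omega_{ij}/\sum_{i',j'}\omega_{i'j'}+0.1/d$ and $s=\bar\epsilon/4$.
2. Compute an $\eta$-solution $\hat y$ of (9).
3. If $\mu^Ta(\hat y)\le2$, go to Step 5.
4. If $s\ge2\bar V$, report that (2) is infeasible and stop. Otherwise set $s\leftarrow5s/4$ and go to Step 2.
5. Store $\hat y$. Set $\omega_{ij}\leftarrow\omega_{ij}\big(1+\tilde a_{ij}/(200d)\big)$, where $\tilde a_{ij}=\lceil100a_{ij}(\hat y)\rceil/100$.

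**Output:** the mean $y$ of the $K\bar k$ stored trajectories, and the mean $P_t$ of their remaining costs $\sum_{\tau\ge t}\ell(\hat y_\tau)$.

---

Throughout the algorithm, $s\le3\bar V$ and $\mu_{ij}\ge1/(10d)$. The analysis uses three more lemmas, proved in Appendices B, C and D.

**Lemma 5.** For rational $\theta,\mu$ and $s\le3\bar V$, an $\eta$-solution of (9) can be constructed in time polynomial in the length of the data and of $(\theta,\mu,s)$. Its values $\hat y_t$, its remaining costs, and $a(\hat y)$ can be evaluated exactly in polynomial time.

**Lemma 6.** Suppose that (2) is feasible. Then there is a trajectory $y^\circ$ from $\bar x$ that vanishes for $t\ge2N$ and satisfies
$$\sup_t\|w^\circ_t\|_\infty\le1.05,\qquad J(y^\circ)\le\min\{V^\rho(\bar x)+\bar\epsilon/2,\ \bar V+1\}.$$

**Lemma 7.** Suppose that $s\le3\bar V$, and that $\mu_{ij}\ge1/(10d)$ and $a_{ij}(y^*)\le\kappa$ for all $i,j$.

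(a) If $t\ge N$, then $\|w^*_t\|\le1$.

(b) If $t<N$, then $\|w^*_t\|\le K/2$.

(c) Let $t<N$, and write $t+1=2^q\xi$ with $q$ an integer and $1\le\xi<2$. Let $\Delta$ be the distance from $\theta-\xi$ to the nearest integer. If $\Delta>0$, there is an $i$, depending only on $t$ and $\theta$, such that
$$|w^*_{t,j}|\le4\sqrt{n\,a_{ij}(y^*)/\Delta}\quad\text{for all }j.$$

The main theorem is proved in Appendix E.

**Theorem 1.** Under the assumptions of Section II, and with $\rho=20\sqrt n$, Algorithm 1 stops in polynomial time with one of the following outcomes.

1. It reports, correctly, that (2) is infeasible.
2. It returns a plan from $\bar x$ that reaches the origin in finite time and satisfies
$$P_0\le V^\rho(\bar x)+\epsilon\ell^*(\bar x). \tag{11}$$

In the second case, the plan satisfies the original constraints at all times, whether or not (2) is feasible.

### C. Feasibility, stability and performance

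The controller runs Algorithm 1 at time 0, stores the plan, and applies its inputs. At any later time it may switch to another plan from the current state, provided that the new $P_0$ does not exceed the current $P_t$. The new plan may come from Algorithm 1 or from any other optimizer. Replanning is optional, and without it the work per sample is polynomial, uniformly in time.

**Theorem 2.** Under the assumptions of Theorem 1, let $\bar x\in\rho^{-1}\mathbb X_\infty$ and $\alpha=1/(1+\epsilon)$. Then the closed loop trajectory is admissible, $x_t\to0$, and
$$\alpha\sum_{t\ge0}\ell(x_t,u_t)\le V^\rho(\bar x).$$
Moreover, every $\bar x$ with $\ell^*(\bar x)\le\Gamma^{-2}$ belongs to $\rho^{-1}\mathbb X_\infty$ and gives $\ell^*(x_t)\le(\Gamma+\epsilon)\ell^*(\bar x)$ for all $t$.

*Proof.* By Theorem 1, a plan is available at time 0. Every applied input belongs to a plan, so the constraints hold. By (3) and the switching rule, the stored value of $P$ decreases by at least $\ell(x_t,u_t)$ in each step. The closed loop cost is therefore at most the initial $P_0<\infty$, which implies $x_t\to0$. The performance bound follows from (11) and $\ell^*(\bar x)\le V^\rho(\bar x)$.

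If $\ell^*(\bar x)\le\Gamma^{-2}$, then by (4) the transfer (5) to the origin has $\|w_t\|\le1$. Thus (2) is feasible and $V^\rho(\bar x)\le\Gamma\ell^*(\bar x)$. Hence $\ell^*(x_t)\le P_0\le(\Gamma+\epsilon)\ell^*(\bar x)$. □

**Remark 1.** No controller is admissible outside $\mathbb X_\infty$, so the guaranteed region of attraction is within the factor $20\sqrt n$ of the largest possible one. The controller stores a plan, whereas the law in [1] is a static feedback.

**Remark 2.** Symmetry is not assumed in [1]. For a general polytope $\mathcal Y$ with the origin in its interior, Theorems 1 and 2 apply to $\mathcal Y\cap(-\mathcal Y)$. The set $\mathbb X_\infty$ and the value $V^\rho$ then refer to that smaller polytope.

## IV. Necessity of the tightening

Theorem 2 concedes the factor $\rho$ twice, in the set of initial states and in the performance benchmark. We now show that the exponent is optimal in both places. Below, BPP is the class of problems solvable in randomized polynomial time with bounded error.

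**Theorem 3.** Fix $\gamma\in(0,1/2)$ and a rational $\alpha\in(0,1]$, and let $\rho=n^{1/2-\gamma}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm performs either of the following tasks.

(a) Distinguish instances with $V^\rho(\bar x)<\infty$ from instances with $\bar x\notin\mathbb X_\infty$.

(b) Given an instance with $V^{20\sqrt n}(\bar x)<\infty$, return a plan with $\alpha P_0\le V^\rho(\bar x)$.

This holds even if $A$ is Schur stable, the constraints are symmetric boxes, and the plant is a binary tree of subsystems with at most two states each.

*Proof.* Auxiliary symbols are local to this proof. We use Håstad's theorem [16] on systems of linear equations modulo 2 with exactly three variables per equation. For every $\zeta>0$, it is NP-hard to distinguish systems in which a fraction $1-\zeta$ of the equations can be satisfied (*yes*) from systems in which at most a fraction $1/2+\zeta$ can be satisfied (*no*).

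Fix an integer $q\ge4$ with $q>1/\gamma$, and take $\zeta=2^{-q-1}$. Represent the $\nu$ variables by signs $z_a=\pm1$. Each equation gives a monomial $\pm z_az_bz_c$ that equals 1 exactly when the equation holds. Let $F(z)$ be the mean of these monomials. In the yes case, $F\ge1-2^{-q}$ at some sign vector. In the no case, $|F|\le2^{-q}$ on all of $[-1,1]^\nu$, because $F$ is odd and multilinear.

*Step 1: assignments as times.* The function
$$g(t)=F\big(\cos(\pi t/8),\dots,\cos(\pi t/8^\nu)\big)$$
has period $T=2\cdot8^\nu$. In the no case, $|g|\le2^{-q}$.

In the yes case, let $z_a=(-1)^{\sigma_a}$ with $\sigma_a\in\{0,1\}$ be the good assignment, and put $t^*=\sum_a\sigma_a8^a<T$. Then $t^*/8^a$ is the sum of an even integer, $\sigma_a$, and a number between 0 and $1/7$. Thus $\cos(\pi t^*/8^a)$ equals $z_a$ times a factor between $0.9$ and 1. It follows that
$$g(t^*)\ge1-2^{-q}-(1-0.9^3)>1/2.$$

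*Step 2: amplification.* Let $r_0\ge2$ be a constant to be fixed below. Let $r\ge r_0$ be the smallest integer with $4^{r-1}\ge6\nu+8$, and set
$$M=4^{qr}=O(\nu^q),\qquad \Delta=2^{-(q-1)r}.$$
Draw $r$ monomials independently and uniformly. Let $\chi$ be the product of their signs. Let $\varphi$ be the sum of their $3r$ frequencies $\pi8^{-a}$, each taken with an independent uniform sign. Then $\mathbb E[\chi e^{\mathrm i\varphi t}]=g(t)^r$.

Take $M$ independent copies $(\chi_i,\varphi_i)$ and define
$$f(t)=\frac1M\sum_{i=1}^M\chi_i\cos(\varphi_it).$$
This function also has period $T$. By Hoeffding's inequality and a union bound over one period,
$$|f(t)-g(t)^r|\le\Delta/2\quad\text{for all integers }t, \tag{12}$$
except with probability at most $2T\exp(-4^{r-1}/2)\le1/10$. Assume from now on that (12) holds.

*Step 3: the plant.* Put $\lambda=1-1/(10T)$ and $\beta=1/(M(50T+M))$. Take a complete binary tree with $M$ leaves, so that its depth is $2qr$.

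- Leaf $i$ has two states, starts at $(\chi_i,0)$, and obeys $x^i_{t+1}=A_ix^i_t+\beta u^i_t$. The rational matrix $A_i$ is within $\beta$, in norm, of $\lambda$ times the rotation by $\varphi_i$. Hence $\|A_i\|\le1-1/(20T)$.
- Every other node has one state and starts at 0. Its next state is the mean of the first states of its two children, plus $\beta$ times its own input.

Thus $n=3M-1$, $A$ is Schur stable, $B=\beta I$, and the data are computable in polynomial time.

Suppose that all input entries are bounded by 1. Each leaf then stays within $20T(1+\sqrt2)\beta\le50T\beta$ of the exact damped rotation, and the other nodes add at most $2qr\beta\le M\beta$. The root therefore satisfies
$$|x^{\rm root}_{t+2qr}-\lambda^tf(t)|\le1/M\le\Delta/4 . \tag{13}$$

We constrain the input entries by 1, the root state by $2^{-r-1}$, and all other state entries by $M$, in absolute value. We take $Q=R=I$. Since $1/q<\gamma$, we can fix $r_0$ so that, for all $r\ge r_0$,
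$$2^{-r-1}/\Delta=\tfrac12M^{1/2-1/q}\ge\rho\qquad\text{and}\qquad M\ge20\sqrt n .$$

*Step 4: task (a).* In the no case, apply zero input. The root is zero before time $2qr$. Afterwards, by (12) and (13), it is bounded by $2^{-qr}+3\Delta/4\le\Delta$. Every state entry is bounded by a delayed copy of the sequence $(1-1/(20T))^t$. So the trajectory is feasible for (2), and
$$V^\rho(\bar x)\le10nT. \tag{14}$$
In the yes case, $\lambda^{t^*}\ge0.9$. Every input sequence with entries bounded by 1 gives
$$x^{\rm root}_{t^*+2qr}\ge0.9\cdot2^{-r}-\Delta>2^{-r-1}.$$
Hence $\bar x\notin\mathbb X_\infty$. An algorithm for (a) would thus decide an NP-hard problem with error probability at most $1/10$.

*Step 5: task (b).* Raise the input bound to $M/\beta$ and set $R=(20nT/\alpha)I$. The input $u_0=-A\bar x/\beta$ has entries bounded by $1/\beta$ and reaches the origin in one step. Hence $V^{20\sqrt n}(\bar x)<\infty$ in both cases.

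In the no case, (14) still holds, so the returned plan has $\alpha P_0\le10nT$. In the yes case, Step 4 shows that every admissible trajectory has an input entry of magnitude greater than 1, so $\alpha P_0>10nT$. The value $P_0$ therefore separates the two cases. □

**Remark 3.** The plants in the proof have exponentially long time constants. When a horizon of polynomial length is known to suffice, the problem is an ordinary quadratic program and needs no tightening.

## V. Conclusions

For controllable linear systems with quadratic cost and bounded symmetric polytopic constraints, tightening by $20\sqrt n$ allows feasibility, stability and performance relative to the tightened problem to be guaranteed in polynomial time. The exponent $1/2$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We do not know whether the same guarantees can be obtained with a static feedback law, or with constants small enough for practical use.

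## Appendix

### A. Proof for Lemma 4

We slide the jump across a fixed interval and find one position at which all optimal trajectories have a small transient.

For $0\le k\le D$, let *profile $k$* on $[0,D)$ have price $\Lambda^-$ before time $k$ and price $\Lambda^+$ from time $k$ on. For given end states, let $y^k$ be the optimal trajectory for profile $k$, and let $E_k$ be its energy. All squared norms and energies below are quadratic forms on the space of attainable pairs of end states. This space does not depend on $k$ and has dimension at most $2n$.

Put $r=\lfloor D/(2h)\rfloor\ge D/(4h)$. For $i=1,\dots,r$, define
$$k_i=(2i-1)h,\qquad S_i=[k_i-h,k_i+h),\qquad F_i=\|w^{k_i}\|_{S_i}^2 .$$

Assume first that $\Lambda^+-\Lambda^-\succeq cI$. Evaluating $y^{k_i-h}$ under profile $k_i+h$ gives
$$E_{k_i+h}\le E_{k_i-h}-c\|w^{k_i-h}\|^2_{S_i}.$$
Profiles $k_i-h$ and $k_i$ agree outside $S_i$, so Lemma 3(a) gives $F_i\le\kappa^2\|w^{k_i-h}\|_{S_i}^2$. Summing over $i$, we obtain
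$$c\kappa^{-2}\sum_iF_i\le E_0-E_{2hr}\le\kappa c\,G,\qquad G:=\|w^{2hr}\|^2_{[0,D)} .$$
The last inequality follows by evaluating $y^{2hr}$ under profile 0. Thus $\sum_iF_i\le\kappa^3G$.

If instead $\Lambda^--\Lambda^+\succeq cI$, then $E_{k_i-h}\le E_{k_i+h}-c\|w^{k_i+h}\|^2_{S_i}$. The same steps give $\sum_iF_i\le\kappa^3G$, now with $G:=\|w^0\|^2_{[0,D)}$.

In both cases, Lemma 3(a) with $S_0=[0,D)$ gives $G\le\kappa^2\|w^{k_i}\|^2_{[0,D)}$ for every $i$. By Lemma 1, there is one index $i$ such that, for all end states,
$$\|w^{k_i}\|_{S_i}^2\le\frac{2n\kappa^3}{r}\,G\le8n\kappa^5\,\frac hD\,\|w^{k_i}\|^2_{[0,D)} .$$
The restriction of $y$ to $[b-k_i,b-k_i+D)\subseteq[b-D,b+D)$ is a translate of an optimal trajectory for profile $k_i$. Under this translation, $S_i$ becomes $[b-h,b+h)$. □

### B. Proof for Lemma 5

By (4), (10) and $s\le3\bar V$, the energy of a stage lies between $\ell(y_t)$ and $4\bar V\Gamma\ell(y_t)$. Put $\Gamma_1=4\bar V\Gamma^2$. For an interval $S$ of length at least $2n$, let $E_S(x,x')$ be the least energy with end states $x,x'$. Then
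$$\frac{\ell^*(x)+\ell^*(x')}{2\Gamma}\le E_S(x,x')\le\Gamma_1\big(\ell^*(x)+\ell^*(x')\big). \tag{15}$$
The lower bound comes from the first and last stages, using (4). For the upper bound, use (5) to steer to the origin, wait there, and then steer to $x'$.

*The recursion tree.* Split $[0,N_\theta)$ recursively into halves, as evenly as possible, until the lengths are below $4n$. The leaves have length at least $2n$, and the depth is $O(L)$. At each depth there are at most two different lengths, and at most $2L+1$ intervals meet more than one block. Intervals of equal length inside the same block pose the same problem. Only $O(L^2)$ different problems therefore occur, and we treat each of them once.

*The construction.* For each interval $S$ in the tree, we construct a rational linear map from $v=(x,x')$ to a trajectory on $S$ with these end states. We also compute the exact energy $\hat E_S(v)$ of this trajectory. If $S$ has height $j$ in the tree, we ensure that
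$$E_S\le\hat E_S\le(1+\zeta)^jE_S. \tag{16}$$
Here $\zeta>0$ is chosen so that the factor at the root is at most $1+\min\{1,\eta/(\Gamma_1\ell^*(\bar x))\}$. A value with polynomial $\log(1/\zeta)$ suffices.

At a leaf, solve the equality constrained least squares problem exactly. At an interval with halves $S'$ and $S''$, form
$$F(v,z)=\hat E_{S'}(x,z)+\hat E_{S''}(z,x').$$
Compute its minimizer $z=Zv$, and round $Z$ to a matrix $\hat Z$ with $b$ binary places. Use $\hat Zv$ as the state between the two halves. The result obeys the dynamics exactly, and
$$\hat E_S(v)=\min_zF(v,z)+F\big(0,(\hat Z-Z)v\big).$$
The first term is at most $(1+\zeta)^{j-1}E_S(v)$. By (15) and (16), the eigenvalues of $E_S$, $\hat E_{S'}$ and $\hat E_{S''}$ lie between $2^{-b_0}$ and $2^{b_0}$, for one polynomially bounded $b_0$. Consequently $\|Z\|\le2^{O(b_0)}$. Also, one polynomially bounded $b$ makes the second term at most $\zeta E_S(v)$ at every node. This proves (16). At the root, $v=(\bar x,0)$ gives an $\eta$-solution.

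*Bit lengths and evaluation.* The entries of $\hat E_S$ are bounded by $2^{b_0}$. They have a common denominator equal to $2^{2bj}$ times a common denominator for the leaves. All numbers thus have polynomial length.

The value $\hat y_t$ is found by descending the tree. The sums of $\ell(\hat y_t)$ and of $\hat w_{t,j}^2$ over a node are quadratic forms in its end states, computed by the same recursion as $\hat E_S$. Every subinterval of $[0,N_\theta)$ is a union of $O(L)$ nodes and parts of at most two leaves. This gives $a(\hat y)$ and the remaining costs. □

### C. Proof for Lemma 6

Take $y$ feasible for (2) with $J(y)\le V^\rho(\bar x)+\bar\epsilon/4$, where both sides may be infinite. Let $y^{[\tau]}$ follow $y$ before time $\tau$, use the transfer (5) to the origin on $[\tau,\tau+n)$, and vanish afterwards. The transfer costs at most $\Gamma\ell^*(x_\tau)$. By (4), it has $\|w_t\|^2\le\Gamma^2\ell^*(x_\tau)$.

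If $J(y)\le\bar V$, then some $\tau<N$ has $\ell^*(x_\tau)\le\bar V/N\le\bar\epsilon/(4\Gamma^2)$, by (7). Since $n\le N$, the trajectory $y^\circ=y^{[\tau]}$ has the required properties.

If $J(y)>\bar V$, let $y^\circ$ be the mean of the $20\Gamma^2$ trajectories $y^{[\tau]}$ with $\tau=0,n,\dots,(20\Gamma^2-1)n$. By (4), $\ell(y_t)\le\Gamma$ for all $t$. Each of these trajectories therefore costs at most $20n\Gamma^3+\Gamma^2\le\bar V$, and convexity gives $J(y^\circ)\le\bar V<J(y)$. At any time, at most one of them is in its transfer phase. Hence
$$\|w^\circ_t\|_\infty\le1+\Gamma^{3/2}/(20\Gamma^2)\le1.05 .$$
Finally, $y^\circ$ vanishes from time $20n\Gamma^2\le N$ on. □

### D. Proof for Lemma 7

*(a)* By (15), $J(y^*)\le\Gamma_1\ell^*(\bar x)$. So some $\tau<N$ has $\ell^*(x^*_\tau)\le\Gamma_1\ell^*(\bar x)/N$. The trajectory $y^*$ is optimal on $[\tau,N_\theta)$, so (15) bounds its cost there by $\Gamma_1\ell^*(x^*_\tau)$. For $t\ge N$, (4) and (7) now give
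$$\|w_t^*\|^2\le\Gamma\Gamma_1^2\ell^*(\bar x)/N\le1.$$

For the other two parts, let $t<N$. Then $t$ lies in a block $I_l=[a,b)$ with $l\le2L-1$. The price is constant on each block. Put $h=\min(t-a+1,b-t)$.

*(b)* Consider the boundary between $I_{l'}$ and $I_{l'+1}$, where $0\le l'\le2L-1$, and let $i=\lfloor l'/2\rfloor$. Only $W_i$ and $W_{i+1}$ meet these two blocks.

- If $l'=2i$, both blocks lie in $W_i$, and $W_{i+1}$ opens at the boundary.
- If $l'=2i+1$, both blocks lie in $W_{i+1}$, and $W_i$ closes at the boundary.

By (10), the price assumptions of Lemma 4 hold in both cases, with $c=s4^{-(i+2)}/(10d)$ and $\kappa=50d$. Since all entries of $a(y^*)$ are at most $\kappa$, we also have $\|w^*\|^2_{I_{l'}\cup I_{l'+1}}\le2^{l'+3}p\kappa$.

Set $G=2^{l+3}p\kappa$ and $D=2^{l-2}$. If $4h>D$, Lemma 2 summed over $j$ gives $\|w^*_t\|^2\le8nG/D$.

If $4h\le D$, then $l\ge4$, and $I_l$ and its two neighbors have length at least $D$. The times $\tau$ with $|\tau-t|<h$ lie in $[e-2h,e+2h)$ for one of the endpoints $e\in\{a,b\}$. Lemma 2, followed by Lemma 4 at $e$ with radius $2h$, gives
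$$\|w^*_t\|^2\le\frac{2n}{h}\cdot8n\kappa^5\,\frac{2h}{D}\,G=32n^2\kappa^5\,\frac GD .$$
Since $G/D=32p\kappa$, both cases give $\|w_t^*\|^2\le2^{10}n^2p\kappa^6\le(K/2)^2$.

*(c)* The definition of $I_l$ gives
$$h\ge\min\{t+1-2^{l-1}\theta,\ 2^l\theta-(t+1)\}.$$
If $\theta\le\xi$, then $l=q+1$ and the right side equals $2^{l-1}\min\{\xi-\theta,\,2\theta-\xi\}$, where $2\theta-\xi\ge1-(\xi-\theta)$. If $\theta>\xi$, then $l=q$ and it equals $2^{l-1}\min\{2\xi-\theta,\,2(\theta-\xi)\}$, where $2\xi-\theta\ge1-(\theta-\xi)$. In both cases $h\ge2^{l-1}\Delta$.

With $i=\lfloor l/2\rfloor$, we have $I_l\subseteq W_i$ and $4^{i+1}\le2^{l+2}$. Lemma 2 gives
$$(w^*_{t,j})^2\le\frac{2n}{2^{l-1}\Delta}\,2^{l+2}a_{ij}(y^*)=\frac{16n\,a_{ij}(y^*)}{\Delta}.\qquad\square$$

### E. Proof for Theorem 1

*Running time.* There are $K\bar k$ iterations, and each executes Step 2 at most $O(\log(\bar V/\bar\epsilon))$ times. A stored trajectory satisfies $\mu^Ta(\hat y)\le2$ with $\mu_{ij}\ge1/(10d)$, so
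$$a_{ij}(\hat y)\le\tilde a_{ij}\le20d. \tag{17}$$
Because of the rounding in Step 5, each $\omega_{ij}$ has $O(\bar k\log d)$ bits. By Lemma 5, the running time is polynomial, and $y_t$ and $P_t$ can be evaluated in polynomial time. The output is a trajectory from $\bar x$ that vanishes after finite time. Inequality (3) follows from convexity of $\ell$.

*Inexact solutions.* Since $y^*$ minimizes the quadratic form $E$ over an affine set that contains $\hat y$,
$$E(\hat y-y^*)=E(\hat y)-E(y^*)\le\eta.$$
By (4), this gives
$$\sup_t\|\hat w_t-w^*_t\|\le\sqrt{\Gamma\eta}\le0.01 . \tag{18}$$
Write $|y|_\mu=(\mu^Ta(y))^{1/2}$. By (8) and (18), replacing $\hat y$ by $y^*$ changes $|\cdot|_\mu$ and each $\sqrt{a_{ij}}$ by at most $0.01$.

*Infeasibility reports.* Suppose that (2) is feasible. The trajectory $y^\circ$ of Lemma 6 is then feasible for (9), and $|y^\circ|_\mu\le1.05$. Every $\eta$-solution therefore satisfies
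$$J(\hat y)+s|\hat y|_\mu^2\le J(y^\circ)+1.05^2s+\eta . \tag{19}$$
For $s\ge2\bar V$, this gives $|\hat y|_\mu^2\le1.05^2+(\bar V+2)/(2\bar V)<2$. So the test in Step 3 is passed, and infeasibility is never reported.

*Performance.* If (2) is infeasible, (11) is trivial. Otherwise, consider a stored $\hat y$.

If it was accepted with $s=\bar\epsilon/4$, then (19) gives $J(\hat y)\le J(y^\circ)+\bar\epsilon/2$.

If it was accepted with a larger $s$, the test failed at $4s/5$. The exact solution at $4s/5$ thus had seminorm greater than $\sqrt2-0.01$. By Lemma 3(b),
$$|\hat y|_\mu\ge\tfrac45(\sqrt2-0.01)-0.01>1.05,$$
and (19) gives $J(\hat y)\le J(y^\circ)+\eta$.

In both cases $J(\hat y)\le V^\rho(\bar x)+\bar\epsilon$. Taking the mean proves (11).

*Averaged constraints.* From here on we assume only that the algorithm reaches its output. Fix $\theta$. Let $\hat y^k$, $k=1,\dots,\bar k$, be the stored trajectories, and let $y^{*k}$ be the corresponding exact solutions.

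The test in Step 3 implies $\omega^T\tilde a/\sum_{i,j}\omega_{ij}\le2/0.9+0.01\le2.24$. Each update therefore multiplies $\sum_{i,j}\omega_{ij}$ by at most $\exp(2.24/(200d))$. On the other hand, $\ln(1+z)\ge0.95z$ for $0\le z\le0.1$. By (17), update $k$ multiplies $\omega_{ij}$ by at least $\exp(0.95\,a_{ij}(\hat y^k)/(200d))$. Comparing one final weight with the final sum gives
$$\frac1{\bar k}\sum_ka_{ij}(\hat y^k)\le\frac1{0.95}\Big(2.24+\frac{200d\ln d}{\bar k}\Big)<2.5 .$$
By concavity of the square root, for all $i,j$,
$$\frac1{\bar k}\sum_k\sqrt{a_{ij}(y^{*k})}\le\sqrt{2.5}+0.01<1.6 . \tag{20}$$
Moreover, (17) gives $a_{ij}(y^{*k})\le(\sqrt{20d}+0.01)^2\le\kappa$. So Lemma 7 applies to every $y^{*k}$.

*Pointwise constraints.* Let $w=\rho Cy$ for the output trajectory $y$. For $t\ge N$, Lemma 7(a) and (18) give $\|w_t\|_\infty\le1.01$.

Fix $t<N$ and $j$, and let $\Delta_\theta$ be the distance in Lemma 7(c) for the shift $\theta$. The $K$ shifts are equally spaced modulo 1. For each integer $g\ge0$, at most two of them therefore satisfy $g/K\le\Delta_\theta<(g+1)/K$. We use Lemma 7(b) for $g=0$, and Lemma 7(c) together with (20) for $1\le g\le K/2$. With (18), this gives
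$$
\begin{aligned}
|w_{t,j}|&\le0.01+\frac2K\cdot\frac K2+\frac2K\sum_{g=1}^{K/2}4\cdot1.6\sqrt{\frac{nK}{g}}\\
&\le1.01+6.4\cdot2\sqrt2\,\sqrt n\;<\;20\sqrt n,
\end{aligned}
$$
where we used $\sum_{g=1}^{K/2}g^{-1/2}\le\sqrt{2K}$. Hence $\|Cy_t\|_\infty\le1$ for every $t\ge0$, and the output is a plan. □
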